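\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\T}{\mathsf T}
\newcommand{\sh}{\mathsf q}
\newcommand{\Tini}{T_{\mathrm{ini}}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\Uf}{U_{\mathrm f}}
\newcommand{\Yf}{Y_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\xh}{\hat x}
\newcommand{\Eh}{\widehat E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calW}{\mathcal W}
\newcommand{\calR}{\mathcal R}
\newcommand{\ON}{\mathcal O_N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\proofhead}[1]{\par\textit{#1:}\enspace}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
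\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}

\title{Sharp Noise--Horizon Limits of DeoPC for Hyperbolic Plants With a Dominant Real Unstable Pole}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-enabled output-feedback predictive control (DeoPC) is known to be stabilizing when the noise is small enough.
We determine how small the offline noise must be as the prediction horizon $N$ grows, for minimal plants with no pole on the unit circle and a simple, strictly dominant real pole of modulus $\rho>1$.
For every bounded, uniformly exciting noise-free record of length at least a constant times $N^2$, the tolerable root-mean-square noise is of exact order $\rho^{-N}$.
Below this order, suitably calibrated weights give local stability, with constants independent of the horizon and the record length.
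At this order, a perturbation of the recorded outputs makes the state estimate vanish along a diverging trajectory, whatever the weights.
If the state matrix is also nonsingular, there are such records that pass the rank test and the stability certificate of DeoPC.
Finally, for a first-order example with independent noise, fixed calibrated weights, and unlimited data, the critical noise level is $\rho^{-N/2}$.
Beyond it, in the limit of small noise, the closed-loop pole exceeds the optimal one by $\rho-1/\rho$, and it is unstable for all weights once $\rho$ reaches the golden ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

Subspace predictive control (SPC)~\cite{spc} and data-enabled predictive control (DeePC)~\cite{deepc} predict the response of an unknown plant from Hankel matrices of recorded data.
Li, Shi, and Shi~\cite{deopc} recently introduced data-enabled output-feedback predictive control (DeoPC), which extracts a state estimate from the same matrices and places the cost on it.
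Their Theorem~3 gives practical stability and constraint satisfaction if a certificate computed from the data is feasible and the excitation exceeds a threshold.
The dependence of this threshold on the horizon $N$ and on the record length $\Td$ is left open.
Its proof compares the record with the noise-free response from the same initial state, so for a plant of spectral radius $\rho>1$ the constants grow at least like $\rho^{\Td}$.
In the batch reactor example of~\cite{deopc}, this factor is $1.22^{400}>10^{34}$.
We ask how much of such growth is necessary.

Earlier robustness results give sufficient conditions.
Regularized data-driven predictive control is practically stable for sufficiently small noise, with terminal ingredients~\cite{berberich,yang} or with a long horizon~\cite{bongard}, and the admissible noise may depend on the horizon.
Quantitative forms of the fundamental lemma~\cite{willems} are given in~\cite{coulsonq,berberichq}.
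Jin and Coulson~\cite[Thm.~1]{jin} bound the error of the subspace predictor by the distance between the true and the estimated behavior.
Their Lipschitz constant grows at least like $\rho^{2N}$, and they do not treat the closed loop.

A second line of work studies failure.
Chiuso and Picci~\cite{chiuso} traced the ill-conditioning of subspace identification in part to near collinearity of the state and the future inputs.
For bounded data of an unstable plant, such collinearity follows from the anticausal expansion that underlies noncausal finite impulse response models~\cite{aljanaideh}.
Our construction starts from these two ideas.
The bias of subspace predictors trained on closed-loop data is computed in~\cite{dinkla,moffat}, and deliberate corruption of data can destabilize data-driven synthesis~\cite{digge}.
He et al.~\cite{he} bound from below the statistical risk of arbitrary finite-horizon state-feedback designs.
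To our knowledge, no matching upper and lower bounds in $N$ have been published for the noise that a subspace predictive controller tolerates.

For minimal unstable plants that are hyperbolic, i.e., have no pole on the unit circle, our contributions are the following.
\begin{enumerate}
\item For bounded and uniformly exciting records, offline noise below a constant times $1/\nrm{A^N}$ is tolerated, where $A$ is the state matrix.
With calibrated positive definite weights, the closed loop is locally practically stable, and no constant depends on $N$ or $\Td$ (\textbf{Theorem~\ref{thm:below}}).

\item If the plant has a simple real pole $a$ with $|a|>1$, every such noise-free record with $\Td$ at least a constant times $N^2$ is within root-mean-square distance $O(|a|^{-N})$ of a record on which no weights stabilize DeoPC (\textbf{Theorem~\ref{thm:above}}).
When $a$ is strictly dominant, the two bounds match record by record (\textbf{Corollary~\ref{cor:sharp}}).
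If $A$ is nonsingular, the failure also occurs on records that pass every test in the DeoPC algorithm (\textbf{Theorem~\ref{thm:cert}}).

\item Failure does not require adversarial noise.
For a first-order plant with independent process noise, deadbeat prestabilization, fixed calibrated weights, and unlimited data, the critical noise level is $a^{-N/2}$.
We compute the limiting closed-loop pole on both sides of it (\textbf{Theorem~\ref{thm:iid}}).
\end{enumerate}

Section~\ref{sec:prelim} recalls DeoPC and states the problems.
Section~\ref{sec:main} proves the worst-case bounds, Section~\ref{sec:iid} treats independent noise, and Section~\ref{sec:concl} concludes.
Two lemmas are proved in the Appendix.

\emph{Notation:} We write $\col$ for vertical stacking, $\nrm{\cdot}$ for the Euclidean or spectral norm, and $\nrm{x}_Q^2=x^\T Qx$.
The pseudoinverse, image, and $i$th largest singular value of $M$ are $M^\dagger$, $\im M$, and $\sigma_i(M)$.
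The forward shift is $\sh$, and $e_i$ is the $i$th unit vector.
The relation $f\lesssim g$ means $f\le cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$.
Constants may depend on the plant, the constraint sets, and the quantities $\Tini$, $\sigma$, $\bar d$, $Q_x$, $P_x$, $R$ introduced below.
They never depend on $N$, $\Td$, or the record.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\quad y_k=Cx_k+Du_k+v_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, and $y_k\in\R^p$.
The constraints are $u_k\in\mathcal U$ and $y_k\in\mathcal Y$, and $\mathcal Y_s\subseteq\mathcal Y$ is a tightened set.
All three sets are compact polytopes with the origin in their interiors.

\begin{assumption}\label{ass:plant}
The pair $(A,B)$ is controllable and $(C,A)$ is observable.
The matrix $A$ has spectral radius $\rho>1$ and no eigenvalue on the unit circle.
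\end{assumption}

Let $\mathcal O_j=\col(C,\ldots,CA^{j-1})$, and let $\ell$ be the least $j$ for which $\mathcal O_j$ has rank $n$.
Fix $\Tini\geq\ell$, let $N\geq\ell$, and set $L=\Tini+N$.
The window $\xi_k$ stacks the inputs and then the outputs at times $k-\Tini,\ldots,k-1$.
Noise-free windows form a subspace $\calW$ of dimension $r_w=m\Tini+n$.
On this subspace $x_k=F_p\xi_k$ for a matrix $F_p$ of rank $n$, which we take to vanish on $\calW^\perp$.

\subsection{Data-Enabled Output-Feedback Predictive Control}

A \emph{record} is a trajectory $(u^{\rm d}_k,y^{\rm d}_k)$, $0\le k<\Td$, of~\eqref{eq:plant}.
With $k_1=\Td-N$, define for a signal $f$
\[
[f]_i=\Td^{-1/2}\begin{bmatrix}f_{\Tini+i}&\cdots&f_{k_1+i}\end{bmatrix},
\]
and index the columns by $k=\Tini,\ldots,k_1$.
The factor $\Td^{-1/2}$ has no effect on the controller.
Let $W_i=[\xi^{\rm d}]_i$ for $0\le i\le N$, and let $\Uf$ and $\Yf$ stack $[u^{\rm d}]_i$ and $[y^{\rm d}]_i$ for $0\le i<N$.
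DeoPC~\cite{deopc} computes
\begin{equation}\label{eq:Lw}
\Pi^\perp=I-\Uf^\dagger\Uf,\quad \Psi=W_0\Pi^\perp,\quad L_w=\Yf\Psi_r^\dagger,
\end{equation}
where $\Psi_r$ is the singular value decomposition (SVD) of $\Psi$ truncated to rank $r_w$.
From the rank-$n$ truncated SVD $U_n\Sigma_nV_n^\T$ of $L_w$, it forms
\[
\Eh=\Sigma_n^{1/2}V_n^\T,\quad \xh_k=\Eh\xi_k,\quad \calA=\col(\Eh W_0,\Uf).
\]
At time $k$, it solves
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{g\in\im\calA^\T}\ &\sum_{i=0}^{N-1}\big(\nrm{\Eh W_ig}_Q^2+\nrm{[u^{\rm d}]_ig}_R^2\big)+\nrm{\Eh W_Ng}_P^2\\
\text{s.t. }&\Eh W_0g=\xh_k,\quad \Uf g\in\mathcal U^N,\quad \Yf g\in\mathcal Y_s^N,
\end{aligned}
\end{equation}
and applies $u_k=[u^{\rm d}]_0g$.
A \emph{tuning} is any choice of $Q\succeq0$ and $R,P\succ0$, and it may depend on the record.
The terminal multiplier of~\cite{deopc} is absorbed in $P$.

Algorithm~1 of~\cite{deopc} performs two offline tests.
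The first is that $\calA$ has full row rank.
The second concerns the one-step predictor $M$, which consists of the first $n+m$ columns of $\Eh W_1\calA^\dagger$.
A \emph{certificate} for $M$ and the weights $Q,R$ is a triple $(P,K_c,H_s)$ with $P,H_s\succ0$ such that, for $F=M\col(I,K_c)$,
\begin{equation}\label{eq:cert}
\begin{aligned}
F^\T PF-P+Q+K_c^\T RK_c&\prec0,\\
M^\T H_sM-\diag(H_s,0)&\prec\tfrac12\diag(Q,R).
\end{aligned}
\end{equation}
These strict inequalities imply the terminal and storage conditions of~\cite{deopc} for suitable values of the constants used there.
A certificate exists if $Q\succ0$ and some $K_c$ makes $F$ Schur: take $P$ from a Lyapunov equation and take $H_s$ small.

\subsection{Problem Formulation}

We consider experiments that stay bounded and whose excitation grows at the full rate $\sqrt{\Td}$.

\begin{definition}\label{def:adm}
Fix $\sigma,\bar d>0$.
A record is \emph{admissible} if $\nrm{\col(u^{\rm d}_k,y^{\rm d}_k)}\le\bar d$ for all $k$, and the Hankel matrix of $u^{\rm d}$ of depth $L+n$ has full row rank and smallest singular value at least $\sigma\sqrt{\Td}$.
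The \emph{noise level} of a record is
\[
\epsilon=\Big(\frac1{\Td}\sum_{k=0}^{\Td-1}\big(\nrm{w_k}^2+\nrm{v_k}^2\big)\Big)^{1/2}.
\]
\end{definition}

A tuning is \emph{stabilizing} if, without online noise, the closed loop is recursively feasible and $x_k\to0$ for all sufficiently small $\xi_0\in\calW$.
The \emph{noise margin} $\epsilon_N^*$ of a noise-free record is the infimum of the levels of those measurement noise sequences after whose addition no tuning is stabilizing.

\begin{problem}\label{prob:margin}
Determine the order of $\epsilon_N^*$ in $N$ and $\Td$.
\end{problem}

A small margin would be less harmful if the algorithm recognized that it had been exceeded.

\begin{problem}\label{prob:tests}
Decide whether the two offline tests exclude failure at noise of this order.
\end{problem}

\section{Theoretical Limits}\label{sec:main}

We prove stability for small noise in Section~\ref{sec:below}, construct the destabilizing noise in Section~\ref{sec:above}, and examine the offline tests in Section~\ref{sec:tests}.

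\subsection{Noise Below the Threshold}\label{sec:below}

Set $\alpha=\nrm{A^N}$ and $t=\epsilon\alpha$.
By the Jordan form, $\nrm{A^i}\asymp(i+1)^j\rho^i$ for a fixed $j\geq0$.
Hence $\sum_{i\le N}\nrm{A^i}\lesssim\alpha$ and $\epsilon N\lesssim t$.
The first lemma is a form of the fundamental lemma that is uniform in the horizon.

\begin{lemma}\label{lem:uniform}
Let Assumption~\ref{ass:plant} hold and let the record be admissible.
There is a noise-free trajectory $(u^{\rm d},x^0,y^0)$ with $\sum_k\nrm{y^{\rm d}_k-y^0_k}^2\lesssim\epsilon^2\Td$.
Mark its data matrices by a superscript $0$, and let $X_i=[x^0]_i$ and
\[
H^0=\col(W_0^0,\Uf,\Yf^0),\quad \Omega^0=\col(X_0,\ldots,X_N,\Uf).
\]
Then $\im H^0$ and $\im\Omega^0$ consist of all noise-free input--output and input--state trajectories of the respective lengths.
The nonzero singular values of both matrices are $\gtrsim1$.
\end{lemma}

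The error of the state map is of order $t$, while $X_0\Pi^\perp$ can have a singular value of order $1/\alpha$.
Comparing these two quantities directly would require $\epsilon\alpha^2$ to be small.
The second lemma avoids this loss, since on the projected data the error is only of order $\epsilon$.

\begin{lemma}\label{lem:state}
Under the conditions of Lemma~\ref{lem:uniform}, let $t$ be below a sufficiently small constant.
Then both truncations are unique, $\sigma_n(X_0\Pi^\perp)\gtrsim1/\alpha$, and there is a nonsingular $T$ such that $E=T^{-1}\Eh$ satisfies
\begin{align}
\nrm{E-F_p}&\lesssim t,\qquad \nrm{E\Psi-X_0\Pi^\perp}\lesssim\epsilon,\label{eq:E1}\\
\nrm{(EW_i-X_i)g}&\lesssim\epsilon\nrm g+t\nrm{X_ig}\label{eq:E2}
\end{align}
for all $g$ and $0\le i\le N$.
\end{lemma}

\begin{theorem}\label{thm:below}
Let Assumption~\ref{ass:plant} hold.
Fix $Q_x,R\succ0$ and a certificate with terminal weight $P_x$ for $[A\ B]$ and these weights.
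There are constants $c_0,c_1>0$ and $\varrho\in(0,1)$ such that the following holds for every $N\geq\ell$ and every admissible record with
\[
\epsilon\le c_0/\nrm{A^N}.
\]
With $T$ from Lemma~\ref{lem:state}, use the \emph{calibrated} weights $Q=T^{-\T}Q_xT^{-1}$ and $P=T^{-\T}P_xT^{-1}$.
Then both offline tests are passed.
Suppose also that $\xi_0$ is generated by~\eqref{eq:plant}, that the online noise satisfies $\nrm{w_k}+\nrm{v_k}\le\bar e$ for $k\geq-\Tini$, and that $\nrm{\xi_0}+\bar e\le c_0$.
Then the closed loop is recursively feasible, meets the constraints, and satisfies
\begin{equation}\label{eq:iss}
\nrm{x_k}\le c_1\big(\varrho^k\nrm{\xi_0}+\bar e\big),\quad k\geq0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We work in the coordinates $T^{-1}\xh$, in which the state map is $E$ and the weights are $Q_x$, $R$, and $P_x$.

\proofhead{Part I}
We compare predicted and true trajectories.
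By Lemma~\ref{lem:state}, $\sigma_n(E\Psi)\gtrsim1/\alpha$, so $\calA$ has full row rank.
Each $g\in\im\calA^\T$ is an orthogonal sum $(E\Psi)^\T c+g'$ with $g'\in\im\Uf^\T$ and $\nrm c\lesssim\alpha\nrm g$.
The vector $(X_0\Pi^\perp)^\T c+g'$ lies in the row space of $\Omega^0$, and by~\eqref{eq:E1} it is within $O(t)\nrm g$ of $g$.
For small $t$, Lemma~\ref{lem:uniform} therefore gives
\begin{equation}\label{eq:gbound}
\nrm g\lesssim\nrm{\Omega^0g}\lesssim\alpha\big(\nrm{X_0g}+\nrm{\Uf g}\big),\quad g\in\im\calA^\T.
\end{equation}
Thus $\Omega^0$ maps $\im\calA^\T$ bijectively onto $\mathcal B=\im\Omega^0$, since both spaces have dimension $n+mN$.
Summing the squares of~\eqref{eq:E2} and using $\epsilon\sqrt N\lesssim t$ yields, for these $g$,
\begin{equation}\label{eq:graph}
\col(EW_0,\ldots,EW_N,\Uf)\,g=(I+\Gamma)\Omega^0g,
\end{equation}
where $\Gamma$ is a linear map defined on $\mathcal B$ with $\nrm\Gamma\lesssim t$.
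Since $\nrm{\Yf-\Yf^0}\lesssim\epsilon\sqrt N$, we also have $\nrm{\Yf g}\lesssim\nrm{\Omega^0g}$.

For $i=0,1$, the bounds~\eqref{eq:E2} and~\eqref{eq:gbound} give $\nrm{(EW_i-X_i)g}\lesssim t(\nrm{X_0g}+\nrm{\Uf g})$.
As $X_1=AX_0+B[u^{\rm d}]_0$, it follows that $\nrm{M-[A\ B]}\lesssim t$.
The strict inequalities~\eqref{eq:cert} therefore persist for small $t$.

\proofhead{Part II}
We solve~\eqref{eq:qp} without its inequality constraints.
By~\eqref{eq:graph}, in orthonormal coordinates $\omega$ on $\mathcal B$ this amounts to minimizing a form $\omega^\T\mathcal H\omega$ subject to $\mathcal C\omega=E\xi_k$.
The solution is
\[
\omega=\mathcal H^{-1}\mathcal C^\T(\mathcal C\mathcal H^{-1}\mathcal C^\T)^{-1}E\xi_k.
\]
For $\Gamma=0$, the eigenvalues of $\mathcal H$ are $\asymp1$ because the weights are positive definite.
The $n$ singular values of $\mathcal C$ are $\asymp1$ because a fixed stabilizing feedback gives a bounded right inverse.
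The map $\Gamma$ changes both matrices by $O(t)$.
Hence the first input is $(K_NF_p+\Delta)\xi_k$ with $\nrm\Delta\lesssim t$, where $K_N$ is the model-based gain for horizon $N$.
All predicted inputs and outputs have norm $\lesssim\nrm{\xi_k}$.

\proofhead{Part III}
By the first inequality in~\eqref{eq:cert}, every $K_N$ is stabilizing, and $K_N$ converges to the stabilizing infinite-horizon gain~\cite{rawlings}.
These gains and their limit form a compact set.
For each gain $K$ in this set, the law $u_k=KF_p\xi_k$ gives a linear system with state $(x_k,\xi_k)$.
This system is Schur, because without noise $F_p\xi_k=x_k$ after $\Tini$ steps from any initial state.
By compactness, exponential stability is uniform over the set and over all sufficiently small $\Delta$.
Since $\nrm{x_0}\lesssim\nrm{\xi_0}+\bar e$, the linear law of Part~II gives a bound of the form~\eqref{eq:iss} for both $x_k$ and $\xi_k$.
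For small $c_0$, all actual and predicted inputs and outputs then lie in their constraint sets.
The linear law thus coincides with DeoPC at every step.
\end{IEEEproof}

\begin{remark}
Only the offline noise has to decrease with $N$.
The theorem concerns a neighborhood in which the constraints are inactive.
It also asserts only the existence of a good tuning, since $T$ depends on the unknown plant.
\end{remark}

\subsection{Noise Above the Threshold}\label{sec:above}

Let $a$ be a simple real eigenvalue of $A$ with $|a|>1$.
Choose right and left eigenvectors $\chi$ and $\psi$ with $\psi^\T\chi=1$, and set $z_k=\psi^\T x_k$ and $b=B^\T\psi\neq0$.
The free motion that ends in $\chi$ has the window
\[
\xi_*=\col(0,a^{-\Tini}C\chi,\ldots,a^{-1}C\chi).
\]
Along every noise-free trajectory,
\begin{equation}\label{eq:anti}
z_k-a^{-N}z_{k+N}=-\sum_{j=0}^{N-1}a^{-1-j}b^\T u_{k+j}.
\end{equation}
The projector $\Pi^\perp$ removes the right-hand side, so on bounded data only a trace of the mode, of size $|a|^{-N}$, survives in $\Psi$.
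We erase this trace with measurement noise and replace it by one that predicts a zero output.

\begin{theorem}\label{thm:above}
Let Assumption~\ref{ass:plant} hold, and let $a$ be a simple real eigenvalue of $A$ with $|a|>1$.
There is a constant $c_2$ with the following property.
For every $N\geq\Tini$ and every admissible noise-free record with $\Td\geq c_2N^2$, one can add measurement noise with
\begin{equation}\label{eq:size}
\epsilon\le c_2|a|^{-N},\qquad \max_k\nrm{v_k}\le c_2\sqrt N\,|a|^{-N},
\end{equation}
such that $\im\Psi=\calW$ and $\Eh\xi_*=0$.
For every tuning and every $\tau\neq0$, the closed loop without online noise and with $\xi_0=\tau\xi_*$ is then recursively feasible and satisfies
\begin{equation}\label{eq:blind}
\xh_k=0,\quad u_k=0,\quad x_k=\tau a^k\chi,\qquad k\geq0.
\end{equation}
In particular, it violates the output constraint.
\end{theorem}

\begin{IEEEproof}
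A superscript $0$ marks the given record.

\proofhead{Part I}
We first choose the noise before time $k_1$, which determines $\Psi$.
Let $S=I-\xi_*\psi^\T F_p$ and $Z=[z]_0$.
Then $S^2=S$, $S\xi_*=0$, and $W_0^0=SW_0^0+\xi_*Z$.
Let $\gamma$ have the entries $\gamma_k=a^{k-k_1}$, $\Tini\le k\le k_1$, and let $g$ be its orthogonal projection onto $\ker H^0$.
Since $\nrm\gamma_1\lesssim1$, Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:gamma}
\nrm{\gamma-g}\lesssim\nrm{H^0\gamma}\lesssim\sqrt{N/\Td}.
\end{equation}
In particular, $g\neq0$ if $c_2$ is large.
The rows of $Z$, $SW_0^0$, and $\Uf$ span the row space of $H^0$, so
\[
\gamma^\T=g^\T+\kappa Z+c^\T SW_0^0+\tilde c^{\,\T}\Uf
\]
for some $\kappa$, $c$, and $\tilde c$.
Choose $\eta>0$ with $\eta|\kappa|\le1$ and $\eta\sqrt{\Td}\le|a|^{-N}$.
We take $v_k=C\chi\,\delta_k$, where, for $k<k_1$,
\begin{equation}\label{eq:delta}
\delta_k=-(1+\eta\kappa)a^{-N}z_{k+N}+\eta\sqrt{\Td}\,a^{k-k_1}.
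\end{equation}
Observability gives $|z_k|\lesssim1$, so these samples are $\lesssim|a|^{-N}$.

For $1\le j\le\Tini$ we have $[z]_{N-j}\Pi^\perp=a^{N-j}Z\Pi^\perp$.
Therefore
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi&=\Psi^0+\xi_*\big(\eta\gamma^\T-(1+\eta\kappa)Z\big)\Pi^\perp\\
&=S\Psi^0+\eta\,\xi_*\big(g^\T+c^\T S\Psi^0\big).
\end{aligned}
\end{equation}
It follows that $\Psi g=\eta\nrm g^2\xi_*$ and $S\Psi=S\Psi^0$.
Together with $\im\Psi^0=\calW$, these identities give $\im\Psi=\calW$, so that $\Psi_r=\Psi$.
They also show, by~\eqref{eq:Psi}, that $g$ lies in the row space of $\Psi$.
Hence
\begin{equation}\label{eq:Lxi}
\Psi^\dagger\xi_*=\frac{g}{\eta\nrm g^2},\qquad L_w\xi_*=\frac{\Yf g}{\eta\nrm g^2}.
\end{equation}

\proofhead{Part II}
The last $N$ output samples enter $\Yf$ but not $\Psi$, and we use them to obtain $\Yf g=0$.
Since $\Yf^0g=0$, it suffices that, for $0\le i<N$,
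\begin{equation}\label{eq:toeplitz}
\sum_{j=0}^{i}g_{k_1-j}\,\delta_{k_1+i-j}=-\sum_{k=\Tini}^{k_1-i-1}g_k\,\delta_{k+i}.
\end{equation}
This is a lower triangular Toeplitz system for $\delta_{k_1},\ldots,\delta_{\Td-1}$.
With $\gamma$ in place of $g$, its matrix has the first column $(a^{-j})_j$, and the inverse is bidiagonal with $\infty$-norm at most $2$.
By~\eqref{eq:gamma}, passing from $\gamma$ to $g$ changes the matrix in $\infty$-norm by at most $\sqrt N\nrm{\gamma-g}\lesssim N/\sqrt{\Td}$.
This is below $1/4$ if $c_2$ is large.
The system is then solvable, and
\begin{equation}\label{eq:tail}
\max_{k\geq k_1}|\delta_k|\le4\nrm g_1\max_{k<k_1}|\delta_k|.
\end{equation}
Moreover, $\nrm g_1\le\nrm\gamma_1+\sqrt{\Td}\nrm{\gamma-g}\lesssim\sqrt N$.
This proves the second bound in~\eqref{eq:size}.
The first follows from $\epsilon^2\lesssim a^{-2N}(1+N^2/\Td)$.

\proofhead{Part III}
By~\eqref{eq:Lxi}, $L_w\xi_*=0$, and so $\Eh\xi_*=0$ for every choice of the SVD.
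If $\xi_k$ is a multiple of $\xi_*$, then $\xh_k=0$, and the zero vector is feasible in~\eqref{eq:qp} with zero cost.
Since $R\succ0$, every minimizer gives $u_k=0$, and then $\xi_{k+1}=a\xi_k$.
Induction proves~\eqref{eq:blind}.
Finally, $C\chi\neq0$ by observability, so $y_k$ leaves $\mathcal Y$.
\end{IEEEproof}

The two theorems answer Problem~\ref{prob:margin} when $a$ is dominant.

\begin{corollary}\label{cor:sharp}
In Theorem~\ref{thm:above}, suppose that all other eigenvalues of $A$ have modulus less than $|a|=\rho$.
Then, for every $N\geq\Tini$, every admissible noise-free record with $\Td\geq c_2N^2$ has the noise margin
\[
\epsilon_N^*\asymp\rho^{-N}.
\]
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:above} gives the upper bound.
Since $\nrm{A^N}\asymp\rho^N$, Theorem~\ref{thm:below} gives the lower bound.
Its proof uses $\bar d$ only through $\nrm{W_i^0}\lesssim1$, so it applies to the perturbed record with the given one as $y^0$.
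\end{IEEEproof}

The longest horizon that is safe against all noise of level $\epsilon$ is therefore $\log(1/\epsilon)/\log\rho+O(1)$.
For fixed $\sigma$ and $\bar d$, neither longer records, nor the design of the input, nor tuning changes it by more than a constant.
The limit comes from the method: the record of Theorem~\ref{thm:above} stays exciting for shorter horizons, so under the conditions of Corollary~\ref{cor:sharp} and for large $N$, Theorem~\ref{thm:below} applies to it once $N$ is reduced by a constant.

\begin{remark}
The vector $\Psi^\dagger\xi_*$ lies in the row space of $\col(W_0,\Uf)$, and $\col(W_0,\Uf,\Yf)$ maps it to $\col(\xi_*,0,0)$.
It therefore has zero cost in SPC, in unregularized DeePC, and in DeePC with the projection regularizer of~\cite{bridging}.
These controllers also apply $u_k=0$ along the motion in~\eqref{eq:blind}.
The argument does not cover regularizers that penalize $\nrm g$ itself.
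\end{remark}

\subsection{Failure With a Feasible Certificate}\label{sec:tests}

Theorem~\ref{thm:above} leaves open whether the perturbed record is rejected offline.
We now answer Problem~\ref{prob:tests} in the negative.
An echo in the input makes a delayed input take the place of the lost mode in $\xh$.

\begin{theorem}\label{thm:cert}
Let Assumption~\ref{ass:plant} hold, let $A$ be nonsingular, and let $a$ be a simple real eigenvalue with $|a|>1$.
There are $\sigma,\bar d,c_3>0$, depending only on the plant and $\Tini$, with the following property.
For every $N\geq\Tini+2n$ and all sufficiently large $\Td$, there is an admissible record with $w=0$ and $\max_k\nrm{v_k}\le c_3|a|^{-N}$ such that
\begin{enumerate}
\item both truncations are unique and $\calA$ has full row rank,
\item a certificate exists for all $Q,R\succ0$,
\item the conclusion~\eqref{eq:blind} holds for every tuning.
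\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Use coordinates $x=\col(x',z)$ with $A=\diag(A',a)$, $B=\col(B',b^\T)$, and $C=[C'\ \ C\chi]$.
For $n=1$, the primed objects are empty.

\proofhead{Part I}
We construct the record.
Choose $K'$ such that $A'+B'K'$ is nilpotent, and let
\[
\Phi(\sh)=I+K'(\sh I-A'-B'K')^{-1}B'=\sum_{j=0}^{n-1}\Phi_j\sh^{-j}.
\]
Its determinant is $\det(\sh I-A')/\sh^{n-1}$, so $\Phi$ is invertible at $a$ and on the unit circle.
Choose $\theta\in\R^m$ with $b^\T\Phi(a)\theta\neq0$ and $\nrm\theta^2\sum_j\nrm{\Phi_j}\le1/2$.
Let $\nu_k$, $k\in\mathbb Z$, be independent and uniform on $[-1,1]^m$, and drive the primed subsystem by
\begin{equation}\label{eq:echo}
u_k=K'x'_k+\theta\theta^\T u_{k-N-1}+\nu_k.
\end{equation}
By the choice of $\theta$, a Neumann series gives a stationary solution $(u,x')$ that is causal in $\nu$ and bounded uniformly in $N$.
Since $u=(\Phi^{-1}-\theta\theta^\T\sh^{-N-1})^{-1}\nu$, its spectral density is bounded below uniformly in $N$.
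With $z_k=-\sum_{j\geq0}a^{-1-j}b^\T u_{k+j}$, we obtain a bounded, stationary, ergodic noise-free trajectory $(u,x,y)$.
Fix a sample path whose empirical second moments converge at all lags.

Apply the stable filter $(1-a^{-1}\sh^{-1})^{-1}$ to this path and keep a finite piece.
Join both ends to rest in $n$ steps, apply $1-a^{-1}\sh^{-1}$, and pad each end with $L$ zeros.
The result is a uniformly bounded noise-free record that equals the sample path outside $O(L)$ samples.
It is therefore admissible for large $\Td$, with $\sigma$ and $\bar d$ independent of $N$.
Because of the last filter, $\sum_ka^k\col(u_k,y_k)=0$ on this record, and so $H^0\gamma=0$.

We add the noise from the proof of Theorem~\ref{thm:above}, now with $g=\gamma$, $\kappa=0$, and $c=0$.
By~\eqref{eq:tail}, $\max_k\nrm{v_k}\lesssim|a|^{-N}$, so the record stays admissible after $\bar d$ is enlarged.
This proves item~3).

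\proofhead{Part II}
We fix $N$ and find the limit of $L_w$ as $\Td\to\infty$.
The second term in~\eqref{eq:delta} and the boundary samples have bounded total energy.
The second moments of the noisy outputs thus converge to those of
\[
\tilde y_k=C'x'_k+Du_k+C\chi\,h_k,\quad h_k=z_k-a^{-N}z_{k+N},
\]
jointly with the noise-free signals.
By~\eqref{eq:Psi} and $\Psi^0\gamma=0$, we have $L_w\xi=\Yf(S\Psi^0)^\dagger S\xi$ on $\calW$, and $L_w=0$ on $\calW^\perp$.

Let $\xi_0$ now denote the stationary noise-free window, and let $\bu=\col(u_0,\ldots,u_{N-1})$.
By Lemma~\ref{lem:uniform}, the covariance of $(\xi_0,\bu)$ is nonsingular on $\calW\times\R^{mN}$.
Hence $L_w\xi$ converges to the linear regression of $\col(\tilde y_0,\ldots,\tilde y_{N-1})$ on $(S\xi_0,\bu)$, evaluated at $(S\xi,0)$.
The vector $S\xi_0$ depends only on $x'_{-\Tini}$ and the past inputs, so the regressors are independent of $\nu_j$ for $j\geq N$.
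By~\eqref{eq:anti} and~\eqref{eq:echo}, the regressed outputs are linear in the regressors and in these $\nu_j$.
The regression is therefore obtained by setting these $\nu_j$ to zero.

At $\bu=0$, this gives $x'_i=(A')^ix'_0$ for $0\le i\le N$, and
\[
u_N=K'x'_N+\theta\theta^\T u_{-1},\quad u_{N+j}=K'x'_{N+j}
\]
for $1\le j\le N-2$.
The limit of $L_w$ thus has the form $O_*F_*$, where
\[
F_*\xi=\col(x'_0,\theta^\T u_{-1})\ \text{on }\calW,\qquad F_*=0\ \text{on }\calW^\perp.
\]
The matrix $F_*$ has rank $n$ because $A'$ is nonsingular.

To see that $O_*$ has rank $n$, note that nilpotency gives $u_{N+j}=0$ for $n\le j\le N-2$.
By~\eqref{eq:anti}, the predicted output at each step $n\le i<N$ is then $CA^i\col(x'_0,\bar h)$, where
\[
\bar h=-a^{-N-1}\sum_{j=0}^{n-1}a^{-j}b^\T u_{N+j}.
\]
If these outputs vanish, then observability, $N\geq2n$, and nonsingularity of $A$ give $x'_0=0$ and $\bar h=0$.
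For $x'_0=0$ we have $\bar h=-a^{-N-1}(b^\T\Phi(a)\theta)\,\theta^\T u_{-1}$, so $\theta^\T u_{-1}=0$ as well.
Thus $O_*F_*$ has rank $n$.
For large $\Td$, the rank-$n$ truncation is therefore unique, and $T^{-1}\Eh\to F_*$ for suitable nonsingular matrices $T$.

\proofhead{Part III}
We find the limit of $M$.
Let $\tilde\xi_k$ be the window of $(u,\tilde y)$.
Up to a multiple of $\xi_*$, the difference $\tilde\xi_k-\xi_k$ is linear in $u_{k+N-\Tini},\ldots,u_{k+N-2}$.
Since $F_*\xi_*=0$ and $N>\Tini$, the vector $F_*\tilde\xi_k$ equals $\col(x'_k,\theta^\T u_{k-1})$ for $k=0,1$, up to a linear function of $u_1,\ldots,u_{N-1}$.
The covariance of $(F_*\tilde\xi_0,\bu)$ is hence nonsingular, which completes item~1).
Up to such a function we also have
\[
F_*\tilde\xi_1=\begin{bmatrix}A'&0\\0&0\end{bmatrix}F_*\tilde\xi_0+\begin{bmatrix}B'\\ \theta^\T\end{bmatrix}u_0.
\]
In the coordinates $T^{-1}\xh$, the predictor $M$ converges to this pair, which the gain $[K'\ 0]$ makes nilpotent.
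The same gain stabilizes $M$ for large $\Td$, and item~2) follows.
\end{IEEEproof}

\begin{remark}
Scaling a record leaves the controller unchanged, and $\tau$ in~\eqref{eq:blind} is arbitrary.
The margin and initialization conditions of~\cite[Thm.~3]{deopc} can therefore be met by these examples.
If the certificate constants are loose enough to admit the certificate of item~2), only the excitation condition can exclude them.
Any valid threshold that is homogeneous in the noise bound and the data size, as the one in~\cite{deopc} is, must then be at least a constant times $|a|^N\sqrt{\Td}$ times the noise bound on these records.
\end{remark}

\section{An Example With Independent Noise}\label{sec:iid}

The noise~\eqref{eq:delta} depends on future samples.
This is allowed by the bounded-noise model, but it is not typical.
We now use an experiment of the kind simulated in~\cite{deopc}, with a prestabilizing gain, uniform dither, and independent noise:
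\begin{equation}\label{eq:scalar}
x_{k+1}=ax_k+u_k+w_k,\quad y_k=x_k,\quad u^{\rm d}_k=-ay^{\rm d}_k+\nu_k.
\end{equation}
Here $a>1$, $\Tini=1$, $F_p=[1\ \ a]$, and all $\nu_k$ and $w_k/\bar w$ are independent and uniform on $[-1,1]$.
Fix scalars $Q_x,P_x,R>0$, and let $\pi_0\in(0,1)$ be the closed-loop pole of the infinite-horizon regulator with weights $Q_x$ and $R$.

\begin{theorem}\label{thm:iid}
Consider~\eqref{eq:scalar} with fixed $N$ and $\bar w>0$, and let $\Td\to\infty$.
Almost surely, $T^{-1}\Eh\to F_p$ for suitable scalars $T\neq0$.
With $Q=Q_x/T^2$ and $P=P_x/T^2$, the DeoPC law near the origin converges to $u_k=(\pi-a)F_p\xi_k$, where the closed-loop pole $\pi=\pi(N,\bar w)$ satisfies
\begin{equation}\label{eq:pole}
\pi\geq a\left(\frac{a^2}{a^2-1}+\frac{\max\{Q_x,P_x\}}{R\,\bar w^4a^{2N+2}}\right)^{-1}.
\end{equation}
Every certificate for $[a\ \ 1]$ is a certificate for the limit of $M$ in the coordinates $T^{-1}\xh$.
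If subsequently $N\to\infty$ and $\bar w\to0$, then
\begin{equation}\label{eq:limit}
\pi\to\begin{cases}\pi_0&\text{if }\bar w^2a^N\to0,\\ \pi_0+a-1/a&\text{if }\bar w^2a^N\to\infty.\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\proofhead{Part I}
We compute the limiting predictor.
After two steps the record is stationary and ergodic, with $y_k=\nu_{k-1}+w_{k-1}$ and $F_p\xi_k=\nu_{k-1}$.
Let $\calR\in\R^{N\times N}$ be lower bidiagonal with diagonal entries $1$ and subdiagonal entries $-a$.
Then $\bu=\col(u_0,\ldots,u_{N-1})$ satisfies
\begin{multline*}
\bu+a\nu_{-1}e_1\\=\calR\col(\nu_0,\ldots,\nu_{N-1})-a\col(w_{-1},\ldots,w_{N-2}).
\end{multline*}
The right-hand side is independent of $\nu_{-1}$.
The regression of $\col(\nu_0,\ldots,\nu_{N-1})$ on $(\nu_{-1},\bu)$ is therefore
\begin{equation}\label{eq:G}
\bx=G(\bu+a\nu_{-1}e_1),\quad G=\calR^\T(\calR\calR^\T+\beta I)^{-1},
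\end{equation}
with $\beta=a^2\bar w^2$.
Since $e_1^\T\calR=e_1^\T$, we have $G_{11}=e_1^\T\calR Ge_1\in(0,1)$.

The sample $y_{-1}$ is independent of $\nu_{-1}$, $\bu$, and the future outputs.
Hence $L_w$ converges to a column times $F_p$.
By $ay_0=\nu_0-u_0$, the first entry of this column is $G_{11}\neq0$, so $T^{-1}\Eh\to F_p$.
The regressors have nonsingular covariance, and so the state predictor in~\eqref{eq:qp} converges to~\eqref{eq:G}.
In particular, $M\to G_{11}[a\ \ 1]$, and multiplying $M$ by a number in $(0,1)$ preserves~\eqref{eq:cert}.

The law is linear near the origin, so we drop the inequality constraints and set the current state to $1$.
Up to a constant, the cost is $J=\nrm\bx_{\mathbf Q}^2+R\nrm\bu^2$ with $\mathbf Q=\diag(Q_x,\ldots,Q_x,P_x)$.
Minimizing it gives
\[
\pi=a+e_1^\T\bu=a\,e_1^\T(I+G^\T\mathbf QG/R)^{-1}e_1.
\]
Let $f=\col(1,a^{-1},\ldots,a^{1-N})$.
The Cauchy--Schwarz inequality gives $\pi\geq a/(\nrm f^2+\nrm{Gf}_{\mathbf Q}^2/R)$.
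Since $\calR^\T f=a^{1-N}e_N$ and $G=(\calR^\T\calR+\beta I)^{-1}\calR^\T$, we have $\nrm{Gf}\le a^{1-N}/\beta$.
This proves~\eqref{eq:pole}.

\proofhead{Part II}
We prove~\eqref{eq:limit}.
Inverting~\eqref{eq:G} expresses the input through the predicted states:
\[
\bu(\bx)=\bu^0(\bx)+\beta\calR^{-\T}\bx,\quad \bu^0(\bx)=\calR\bx-ae_1.
\]
Let $J^0$ be the cost with $\bu^0$ in place of $\bu$, and let $\bx^0$ minimize it.
This is the model-based problem.
Convergence of its Riccati recursion gives $a+e_1^\T\bu^0(\bx^0)\to\pi_0$, and it shows that the entries of $\bx^0$ decay geometrically, uniformly in $N$.
Both costs are uniformly strongly convex in $\bx$ and equal $Ra^2$ at $\bx=0$, so their minimizers are bounded.
If $\beta a^N\to0$, then $\nrm{\beta\calR^{-\T}}\to0$, and the first limit follows.

Suppose now that $\mu=\beta a^{N-1}\to\infty$ and $\beta\to0$, and let $\tilde f$ be $f$ in reverse order.
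The entries of $\calR^{-\T}$ are $a^{j-i}$ for $j\geq i$ and zero otherwise.
Hence
\[
\nrm{\beta\calR^{-\T}-\mu f\tilde f^\T}\le\beta/(a-1).
\]
Let $\Pi_f$ be the orthogonal projector onto $f$.
Uniformly for bounded $\bx$, we have $f^\T\bu^0(\bx)=-a+o(1)$, and therefore
\begin{align}
&(I-\Pi_f)\bu(\bx)=\bu^0(\bx)+af/\nrm f^2+o(1),\label{eq:split}\\
&J(\bx)=J^0(\bx)-Ra^2/\nrm f^2+R\nrm{\Pi_f\bu(\bx)}^2+o(1).\label{eq:J}
\end{align}
Since $\tilde f^\T\bx^0\to0$, $\tilde f^\T e_N=1$, and $\mu\to\infty$, the equation $f^\T\bu(\bx^0+\zeta e_N)=0$ has a solution $\zeta=o(1)$.
Comparing the minimizer $\bx^*$ of $J$ with this candidate in~\eqref{eq:J} gives
\[
J^0(\bx^*)+R\nrm{\Pi_f\bu(\bx^*)}^2\le J^0(\bx^0)+o(1).
\]
By strong convexity, $\nrm{\bx^*-\bx^0}\to0$ and $\nrm{\Pi_f\bu(\bx^*)}\to0$.
The first entry of~\eqref{eq:split} and $a/\nrm f^2\to a-1/a$ now give the second limit.
\end{IEEEproof}

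The gain $1/a-a$ stabilizes~\eqref{eq:scalar} with the least input energy.
Beyond the threshold, DeoPC omits exactly this part of the optimal gain.
The cause is that~\eqref{eq:G} is a regularized inverse of $\calR$, and the regularization suppresses the one exponentially small singular value of this Toeplitz matrix.
Such singular values are classical~\cite{bottcher}.

If $a\geq(1+\sqrt5)/2$, then $a-1/a\geq1$, so the second limit in~\eqref{eq:limit} is unstable for all fixed weights.
For every $a>1$ it is unstable when $Q_x/R$ is small, since $\pi_0\to1/a$ as $Q_x/R\to0$.
As an instance, take $a=2$, $\bar w=10^{-3}$, $Q_x=R=1$, and $P_x=6$, for which $K_c=-2$ gives a certificate.
At $N=22$, the bound~\eqref{eq:pole} gives $\pi>1.4$.
These statements take the data limit first and do not say how long the record must be.

\section{Conclusions}\label{sec:concl}

For minimal hyperbolic plants with a simple, strictly dominant real unstable pole, the noise margin of DeoPC is of order $\rho^{-N}$ on every sufficiently long admissible record.
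For calibrated weights, the exponential dependence on the record length in the analysis of~\cite{deopc} can thus be removed.
The exponential dependence on the horizon cannot be removed by any tuning, and for nonsingular $A$ the offline tests can miss the failure.
In a first-order example with independent noise and unlimited data, the critical horizon is asymptotically twice as long.
We have not proved a matching counterexample for a dominant complex pair, nor a version of Theorem~\ref{thm:iid} for plants of higher order.

\appendix
\subsection{Proof of Lemma~\ref{lem:uniform}}

\begin{IEEEproof}
Extend $w$ by zero to $\mathbb Z$.
Since $\sh I-A$ is invertible on the unit circle, the equation $\tilde x_{k+1}=A\tilde x_k+w_k$ has a unique square-summable solution, and $\nrm{\tilde x}_{\ell^2}\lesssim\nrm w_{\ell^2}$.
The state $x^0=x^{\rm d}-\tilde x$ gives the required noise-free trajectory.

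The remaining claims rest on the Cayley--Hamilton theorem, a familiar tool in proofs of the fundamental lemma; see~\cite{coulsonq,berberichq} for quantitative versions.
Let $\varphi(\sh)=\det(\sh I-A)=\sum_{j=0}^n\varphi_j\sh^j$ and $\mathcal N(\sh)=\operatorname{adj}(\sh I-A)B$.
Every noise-free trajectory satisfies $\varphi(\sh)x=\mathcal N(\sh)u$.

Take a noise-free input--state trajectory $\omega$ on $[-\Tini,N]$ or on $[0,N]$.
By controllability, it extends to a finitely supported trajectory $(u,x)$ on $\mathbb Z$ of norm $\lesssim\nrm\omega$.
Let $l$ be the square-summable solution of $\varphi(\sh)l=u$, so that $\nrm l_{\ell^2}\lesssim\nrm\omega$.
Both $x$ and $\mathcal N(\sh)l$ are square-summable responses to $u$, and hence they are equal.
By admissibility, there is a vector $h$, supported on $\Tini\le k\le k_1-n$, with $\nrm h\le\nrm l_{\ell^2}/\sigma$ and
\[
\Td^{-1/2}\sum_kh_ku^{\rm d}_{k+i}=l_i,\quad -\Tini\le i<N+n.
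\]
Set $g_k=\sum_j\varphi_jh_{k-j}$.
Then $\nrm g\lesssim\nrm\omega$, and on the interval of $\omega$,
\[
[u^{\rm d}]_ig=(\varphi(\sh)l)_i=u_i,\quad [x^0]_ig=(\mathcal N(\sh)l)_i=x_i.
\]
This proves the claims for $\Omega^0$.
By observability, each state is a bounded linear function of $\ell$ neighboring input--output samples.
Thus $\nrm\omega$ is at most a constant times the norm of its input--output trajectory, which proves the claims for $H^0$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:state}}

\begin{IEEEproof}
The first estimates follow~\cite[App.~A]{deopc}, with the dependence on $N$ made explicit.
Continue a window $\xi\in\calW$ with zero input.
Lemma~\ref{lem:uniform} gives a vector $g$ with
\begin{equation}\label{eq:lift}
\Psi^0g=\xi,\quad \nrm g\lesssim\nrm\xi+\alpha\nrm{F_p\xi}.
\end{equation}
Hence $\im\Psi^0=\calW$ and $\sigma_{r_w}(\Psi^0)\gtrsim1/\alpha$.
The same lower bound holds for the $n$th singular value of $X_0\Pi^\perp=F_p\Psi^0$.
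Since $\nrm{W_i-W_i^0}\lesssim\epsilon$, Weyl's inequality shows that $\Psi_r$ is unique, $\nrm{\Psi_r-\Psi^0}\lesssim\epsilon$, and $\nrm{\Psi_r^\dagger}\lesssim\alpha$.

Let $\Vf=\Yf-\Yf^0$.
Each of its block rows has norm $\lesssim\epsilon$, so $\nrm{\Vf}\lesssim\epsilon\sqrt N$.
From $\Yf^0\Pi^\perp=\ON F_p\Psi^0$ we obtain
\[
L_w=\ON\widetilde F+\Vf\Psi_r^\dagger,\quad \widetilde F=F_p\Psi^0\Psi_r^\dagger.
\]
Since $F_p=F_p(\Psi^{0\dagger})^\T\Psi^{0\T}$, we have
\begin{multline*}
\widetilde F-F_p=F_p(\Psi^0-\Psi_r)\Psi_r^\dagger\\
-F_p(\Psi^{0\dagger})^\T(\Psi^0-\Psi_r)^\T(I-\Psi_r\Psi_r^\dagger).
\end{multline*}
Thus $\nrm{\widetilde F-F_p}\lesssim t$ and $\sigma_n(\ON\widetilde F)\gtrsim1$.

We next bound the relative error of $L_w$.
For any $\xi$, the vector $g=\Psi_r^\dagger\xi$ equals $\Psi_r^\T c$ with $\nrm c\lesssim\alpha\nrm g$.
It is thus within $O(t)\nrm g$ of $\Psi^{0\T}c$, which lies in the row space of $H^0$.
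Lemma~\ref{lem:uniform} gives $\nrm g\lesssim\nrm{H^0g}$.
As $\Uf g=0$, $\nrm{\Psi^0g}\lesssim\nrm\xi$, and $\Yf^0g=\ON\widetilde F\xi$, it follows that
\begin{equation}\label{eq:rel}
\nrm{L_w\xi-\ON\widetilde F\xi}\lesssim\epsilon\sqrt N\big(\nrm\xi+\nrm{\ON\widetilde F\xi}\big).
\end{equation}
Restricting~\eqref{eq:rel} to $\ker\widetilde F$ gives $\sigma_{n+1}(L_w)\lesssim\epsilon\sqrt N$.
Restricting it to $(\ker\widetilde F)^\perp$ gives $\sigma_n(L_w)\gtrsim1$.
The second truncation is therefore unique.

Each $y\in\im U_n$ equals $L_w\xi$ with $\nrm\xi\lesssim\nrm y$.
By~\eqref{eq:rel}, its distance from $\im\ON$ is $\lesssim\epsilon\sqrt N\nrm y$.
Both spaces have dimension $n$, and $\sigma_n(\ON)\gtrsim1$, so $U_n^\T\ON$ has an inverse of norm $\lesssim1$.
The left inverse $\Lambda=(U_n^\T\ON)^{-1}U_n^\T$ of $\ON$ then satisfies
\[
\nrm{\Lambda-\ON^\dagger}=\nrm{\Lambda(I-\ON\ON^\dagger)}\lesssim\epsilon\sqrt N.
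\]

We claim that $\nrm{\ON^\dagger\Vf}\lesssim\epsilon$.
Let $\Xi$ act as the identity on the stable subspace of $A$ and as $A^{-N}$ on its unstable subspace, so that $\nrm\Xi\lesssim1$.
The norms of the block rows of $\bar{\mathcal O}=\ON\Xi$ have a bounded sum.
Its first and last $\ell$ block rows give $\nrm{\bar{\mathcal O}x}\gtrsim\nrm{\Xi x}+\nrm{A^N\Xi x}\gtrsim\nrm x$.
The claim follows from $\ON^\dagger=\Xi(\bar{\mathcal O}^\T\bar{\mathcal O})^{-1}\bar{\mathcal O}^\T$.
Consequently, $\nrm{\Lambda\Vf}\lesssim\epsilon+\epsilon^2N\lesssim\epsilon$.

Finally, set $T=\Sigma_n^{-1/2}U_n^\T\ON$.
Since $\Eh=\Sigma_n^{-1/2}U_n^\T L_w$, we have $E=\widetilde F+\Lambda\Vf\Psi_r^\dagger$, and so $\nrm{E-F_p}\lesssim t$.
Moreover,
\[
(E-F_p)\Psi_r=\big(F_p(\Psi^0-\Psi_r)+\Lambda\Vf\big)\Psi_r^\dagger\Psi_r
\]
has norm $\lesssim\epsilon$.
Hence $\nrm{(E-F_p)\Psi^0}\lesssim\epsilon$, which completes~\eqref{eq:E1}.
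With~\eqref{eq:lift}, this gives $\nrm{(E-F_p)\xi}\lesssim\epsilon\nrm\xi+t\nrm{F_p\xi}$ on $\calW$.
Taking $\xi=W_i^0g$ and using $\nrm{W_i^0}\lesssim1$ and $\nrm{W_i-W_i^0}\lesssim\epsilon$ proves~\eqref{eq:E2}.
\end{IEEEproof}

\end{document}
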